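# Sensitivity of Preferential Attachment Networks with Large Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free networks of identical linear agents have been proposed to develop macroscopic dynamics that no single agent has, but these dynamics have not been identified. Here we compute them for networks grown by linear preferential attachment, for every degree exponent $\gamma>2$. We take the size and the mean degree to infinity, at frequencies where the agents' transfer function is not real. For $\gamma>3$ the mean response is carried by a continuous band of positive eigenvalues. For the Barabási–Albert network, $\gamma=3$, it is exactly the response of an isolated agent. For $2<\gamma<3$ the band lies at negative eigenvalues, although all couplings are positive, and it has weight only $(\gamma-2)^2$. If the size grows fast enough relative to the mean degree, the remaining weight produces faster dynamics of fractional order $2\gamma-4$. We also determine the frequencies at which the limiting response of a node grows without bound with its degree.

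## 1. Introduction

A large system of simple agents can behave in ways that none of its agents can. Angulo, Lippner, Liu and Barabási [1] made this idea precise for linear agents by comparing the mean sensitivity of a network with the transfer function $f$ of one agent. For Erdős–Rényi networks of growing mean degree, they obtained the limit $f/(1-f)$, which is again a single agent. For power-law networks, they showed that the leading eigenvector loses its weight. They concluded that new behavior emerges, and illustrated this with the Barabási–Albert network [2]. This leaves a basic question: *which* behavior emerges, and does it come from the power law or from the growth process?

Results on the eigenvalue distribution and leading eigenvectors of these networks [3, 4] do not answer this question, because the sensitivity weights each mode by its overlap with the uniform state. The closest calculations concern susceptibilities. Bauer, Coulomb and Dorogovtsev [5] found the mean and local magnetic response of an annealed network grown by uniform attachment. Operators for growing networks also govern percolation [6, 7], and Mörters and Schleicher [8] showed that the exponent $p$ below, at small positive $f$, controls subcritical component sizes. These calculations need a bounded operator, which for preferential attachment means $\gamma>3$. For $\gamma\le3$, the range usually associated with scale-free networks, the expansion in powers of the coupling has infinite coefficients.

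Here we compute the limit for every $\gamma>2$, for the random network itself and with growing mean degree. For $\gamma>3$ our formulas extend calculations of the type in [5, 8] to complex frequencies. For $\gamma\le3$ we find three effects that, to our knowledge, are new. The Barabási–Albert network is macroscopically indistinguishable from uncoupled agents. Below $\gamma=3$ the effective coupling changes sign. In that range the hubs also generate fractional-order dynamics. All proofs are in the Supplementary Information (SI).

## 2. Model

Fix $\gamma>2$ and put
$$\alpha=\gamma-2,\qquad \beta=\frac1{\gamma-1},\qquad \chi=1-\beta .$$
The network starts with two nodes joined by $m$ links. Nodes $3,\dots,N$ then arrive in order, and each sends $m$ links, one at a time. A link chooses an older node with probability proportional to its current degree plus $m(\gamma-3)$. The degree exponent is $\gamma$, and the mean degree is asymptotic to $\kappa=2m$. The case $\gamma=3$ is the Barabási–Albert network.

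Links carry independent weights with a fixed, bounded, positive law $\rho$. We normalize $\mathbb E\rho=1$ and write $\rho_2=\mathbb E\rho^2$. Let $W_{ij}$ be the total weight of the links between $i$ and $j$, and let $A=W/\kappa$.

As in [1], the agents obey $g\,\mathbf X=A\mathbf X$, where the linear operator $g$ has Laplace symbol $g(s)$. Put $z=g(s)$ and $f=1/z$. The *node sensitivity* and the *mean sensitivity* are
$$\mathbf S_N=(z-A)^{-1}\mathbb 1,\qquad \bar S_N=\frac1N\mathbb 1^T\mathbf S_N=\int\frac{\mu_N(d\lambda)}{z-\lambda}.$$
The probability measure $\mu_N$ gives weight $\langle\mathbb 1,\varphi_i\rangle^2/N$ to the eigenvalue $\lambda_i$ of $A$ with unit eigenvector $\varphi_i$. We assume $z\notin\mathbb R$, which holds for damped first- and second-order agents at every frequency $\omega>0$.

We label node $i$ by its birth time $x=i/N$ and regard vectors as step functions in $L^2(0,1)$. Thus $\|V\|^2=N^{-1}\sum_i|V_i|^2$. Limits in $N$ and $m$ are taken in probability as both tend to infinity, with no relation between them unless one is stated. In this limit the degree of node $x$, divided by $\kappa$, is
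$$d(x)=\tfrac12\left(\alpha x^{-\beta}+1-\alpha\right)\tag{1}$$
(SI, Section S1).

## 3. Results

### 3.1. Node-level sensitivity

Define
$$\Delta=\sqrt{(\gamma-3)^2-2(\gamma-2)(\gamma-3)f}\quad(\operatorname{Re}\Delta\ge0),\qquad p=\frac12-\frac{\Delta}{2(\gamma-1)} .$$

**Theorem 1.** *For every $\gamma>2$ and $z\notin\mathbb R$, the node sensitivity $\mathbf S_N$ converges in $L^2(0,1)$ to*
$$u(x)=\frac{\chi f}{p(1-p)}\left(\beta+(p-\beta)\,x^{-p}\right).\tag{2}$$

At $\gamma=3$ we have $p=\beta=1/2$, so $u\equiv f$. Otherwise, (1) and (2) express the response through a complex power of the degree, and this power depends on the frequency. We say that *hubs dominate* if $|u(x)|\to\infty$ as $x\to0$. The hubs in this definition are nodes whose degree is a large fixed multiple of $\kappa$.

**Corollary 1.** *Let $\gamma\ne3$ and $f\notin\mathbb R$. Hubs dominate if and only if*
$$(\gamma-2)\left(\frac{\gamma-3}{\gamma-1}\right)^2(\operatorname{Im}f)^2<4+2(\gamma-3)\operatorname{Re}f .\tag{3}$$
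*In that case $|u(x)|\asymp d(x)^{(\gamma-1)\operatorname{Re}p}$ as $x\to0$. Otherwise $u$ is bounded.*

The critical frequencies are therefore the crossings of the Nyquist plot of a single agent with a fixed parabola.

For first-order agents, $f=k/(1+\imath\omega)$, we have $(\operatorname{Im}f)^2\le k\operatorname{Re}f$. If $\gamma>3$ and $0<k\le2$, hubs then dominate at every $\omega>0$.

For oscillators, $f=k\omega_n^2/(\omega_n^2-\omega^2+2\imath\zeta\omega_n\omega)$ with $k>0$. In the weak-damping limit $\zeta\to0$, condition (3) fails in the window
$$\omega^2/\omega_n^2\quad\text{between}\quad 1\quad\text{and}\quad 1+\tfrac12k(\gamma-3),$$
and holds outside its closure. For $\gamma>3$, hubs lose their dominance at resonance, as observed numerically on other networks in [1]. They regain it at a second critical frequency. For $\gamma<3$ the window lies below resonance.

### 3.2. Network-level sensitivity

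Averaging (2) over the nodes identifies the emergent behavior.

**Theorem 2.** *For every $\gamma>2$ and $z\notin\mathbb R$,*
$$\bar S_N\longrightarrow\bar S_\infty=f\left(\frac{2(\gamma-2)}{\gamma-1+\Delta}\right)^2 .\tag{4}$$
*If $\gamma=3$, then $\bar S_\infty=f$ and $\mu_N\to\delta_0$. If $\gamma\ne3$, then $\mu_N$ converges vaguely to the measure with density*
$$\frac{2(\gamma-1)|\gamma-3|}{\pi}\;\frac{\sqrt{\lambda(\lambda_*-\lambda)}}{(2\lambda+\gamma-3)^2},\qquad \lambda_*=\frac{2(\gamma-2)}{\gamma-3},\tag{5}$$
*on the interval between $0$ and $\lambda_*$. Its mass is $1$ for $\gamma>3$ and $(\gamma-2)^2$ for $\gamma<3$.*

There are thus three sensitivity classes.

- **For $\gamma>3$,** the response is a continuous band of positive eigenvalues, which no finite network can reproduce. The reversible system $\dot{\mathbf X}=-\imath A\mathbf X$, started from $\mathbb 1$, has a limiting mean that decays to zero, by the Riemann–Lebesgue lemma.
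- **For $\gamma=3$,** no new behavior emerges. The modes other than the first do carry the response, as argued in [1], but their weight accumulates at the single value $\lambda=0$.
- **For $2<\gamma<3$,** we have $\lambda_*<0$. Positive couplings lower the resonant frequency of an Erdős–Rényi network of oscillators. Here they produce a band above the resonant frequency, as negative couplings would.

The sign has a simple origin. The average coupling between nodes $x$ and $y$ is described by the kernel
$$K(x,y)=\tfrac\chi2\,\min(x,y)^{-\beta}\max(x,y)^{-\chi}.$$
An activity pattern $\phi$ supported away from $0$ exerts no average force on the oldest nodes exactly when $\int_0^1y^{-\chi}\phi(y)\,dy=0$. We prove that such patterns suffice to build the response. For them, integration by parts gives
$$\langle\phi,K\phi\rangle=\frac{\chi(\chi-\beta)}2\int_0^1x^{-2\beta}\Big|\int_x^1y^{-\chi}\phi(y)\,dy\Big|^2dx,$$
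and $\chi-\beta$ has the sign of $\gamma-3$.

The band is not a consequence of the degrees alone. Consider a *static* network with $mN$ independent weighted links. Each link picks its two ends independently, choosing node $i$ with probability $\int_{(i-1)/N}^{i/N}d(x)\,dx$. A loop contributes twice its weight to $W_{ii}$. This network has the same degree profile (1), and its mean matrix has rank one, as in [9].

**Proposition 1.** *In the static network, for $z\notin\mathbb R$, we have $\bar S_N\to f$ if $2<\gamma\le3$. If $\gamma>3$, then*
$$\bar S_N\to\Big(1-\frac1{\lambda_0}\Big)f+\frac1{\lambda_0}\,\frac f{1-\lambda_0f},\qquad\lambda_0=\frac{5\gamma-13}{4(\gamma-3)}.$$

With the normalization $1/\kappa$, the power law by itself therefore yields at most two modes.

We now return to the grown network. For $\gamma<3$, Theorem 2 leaves a weight $1-\alpha^2$ unaccounted for. This weight sits at eigenvalues of $W$ that are much larger than $\kappa$.

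**Theorem 3.** *Let $2<\gamma<3$ and $R=m^{(\gamma-1)/(2\gamma-4)}$. Assume $m\to\infty$ and $N/R^2\to\infty$. Then, for $z\notin\mathbb R$ and with the principal power,*
$$\frac1N\mathbb 1^T\Big(z-\frac WR\Big)^{-1}\mathbb 1\longrightarrow f\left(\alpha^2+\frac{1-\alpha^2}{1+c\,(-f^2)^{\alpha}}\right),\qquad c=\frac{\pi\,\alpha^{1+\alpha}\rho_2^{\alpha-1}}{(1-\alpha)\sin\pi\alpha}.\tag{6}$$
*Consequently, for each $t\ge0$, the mean of the solution of $\dot{\mathbf X}=-\imath W\mathbf X/R$ with $\mathbf X(0)=\mathbb 1$ converges to*
$$\alpha^2+(1-\alpha^2)\,E_{2\alpha}(-c\,t^{2\alpha}),\qquad E_a(y)=\sum_{n\ge0}\frac{y^n}{\Gamma(1+an)}.\tag{7}$$

The second term in (6) has the Cole–Cole form known from dielectrics [10]. The Mittag-Leffler function in (7) solves a fractional differential equation of order $2\alpha=2\gamma-4$. First-order agents thus produce a macroscopic system of any order in $(0,2)$, set by the degree exponent. At $\gamma=5/2$, (7) is the pure exponential $\frac14+\frac34e^{-\pi t/\sqrt{2\rho_2}}$. Unlike (4), this limit depends on the fluctuations of the weights, through $\rho_2$.

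## 4. Outlook and concluding remarks

In the limit of large mean degree, a power law is not sufficient for new behavior, and the degree profile does not determine the response. Within the preferential attachment family, the Barabási–Albert network is the only member whose mean sensitivity equals that of an isolated agent.

Our results have three limitations. First, they need $m\to\infty$ and give no rate, so they do not predict simulations at fixed $m$, such as those with $m=5$ in [1]. Second, convergence in $L^2$ does not describe any individual node among the $o(N)$ oldest. Third, we do not prove stability. When $N$ grows much faster than $m$, the largest hubs destabilize second-order agents of fixed gain, and (4) is then a statement about the transfer function only. This issue does not arise in (7), or for damped resonators $g(s)=\imath(s+\varepsilon)-\omega_0$ with $\varepsilon>0$, which are stable on every network.

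Finding the response at fixed $m$, and the crossover between the three classes near $\gamma=3$, remain open problems.

## Supplementary Information

Below, $o(1)$ and $O(1)$ are meant in probability. Since $A$ is symmetric, every vector $V$ satisfies
$$\|\mathbf S_N-V\|\le\frac{\|(z-A)V-\mathbb 1\|}{|\operatorname{Im}z|}.\tag{S1}$$
As in the standard core criterion for resolvent convergence, it is enough to construct approximate solutions $V$. We construct ones that avoid exciting the oldest nodes.

### S1. The urn representation

We use the following theorem of Berger, Borgs, Chayes and Saberi [11], in the form given in [12, Theorem 5.10]. Let $\psi_1=1$. For $l\ge2$, let $\psi_l$ be independent Beta variables with parameters $m\alpha$ and $m[(l-1)(1+\alpha)-1]$. Put
$$P_l=\prod_{j=l+1}^N(1-\psi_j),\qquad \pi_l=\psi_lP_l=P_l-P_{l-1}.$$
The network can be realized so that, given $\psi$, all links are independent, and each link sent by $j$ ends at $i<j$ with probability $\pi_i/P_{j-1}$. We write $\mathbb E_\psi$ for expectation given $\psi$.

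**Lemma 1.** *Let $l_0\to\infty$ and $\xi_l=l\psi_l/\chi$. Then $\sup_{l\ge l_0}\mathbb E(\xi_l-1)^2\to0$ and, uniformly in $l_0\le l\le N$,*
$$P_l=(1+o(1))(l/N)^\chi,\qquad \pi_l=(1+o(1))\,\xi_l\,\chi\,l^{-\beta}N^{-\chi}.$$

*Proof.* We have $\mathbb E\psi_l=\chi/(l-2\beta)$ and $\operatorname{Var}\psi_l\le(\mathbb E\psi_l)^2/(m\alpha)$. This gives the claim on $\xi_l$, and also $\mathbb EP_l=(1+O(1/l))(l/N)^\chi$.

As $l$ decreases, $P_l/\mathbb EP_l$ is a martingale with mean one and second moment
$$\prod_{j>l}\Big(1+\frac{\operatorname{Var}\psi_j}{(1-\mathbb E\psi_j)^2}\Big)=1+O(1/l).$$
Doob's inequality gives the claim on $P_l$. The claim on $\pi_l=\psi_lP_l$ follows. ∎

In particular, for each $\epsilon>0$,
$$1/P_{i-1}\to x^{-\chi}\ \text{ uniformly on }[\epsilon,1],\qquad N\pi_i\to\chi x^{-\beta}\ \text{ in }L^2(\epsilon,1).\tag{S2}$$
Given $\psi$, the number of links received by $i$ has mean $m\pi_i\sum_{j>i}1/P_{j-1}$, and its variance is at most its mean. By (S2), the degrees divided by $\kappa$ converge in $L^2(\epsilon,1)$ to $\frac12+\frac\chi2x^{-\beta}\int_x^1y^{-\chi}dy$, which is (1).

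### S2. Proof of Theorem 1

Let $\mathcal D$ be the space of continuous functions $\phi$ on $(0,1]$ that vanish near $0$ and satisfy $\int_0^1x^{-\chi}\phi\,dx=0$. For $\phi\in\mathcal D$, the function
$$K\phi(x)=\frac\chi2\Big[x^{-\chi}\int_0^xy^{-\beta}\phi\,dy+x^{-\beta}\int_x^1y^{-\chi}\phi\,dy\Big]$$
also vanishes near $0$.

**Lemma 2.** *For each $\phi\in\mathcal D$ there are vectors $\Phi$ with $\Phi\to\phi$ and $A\Phi\to K\phi$ in $L^2(0,1)$.*

*Proof.* Suppose that $\phi$ vanishes on $(0,\epsilon]$, with $\epsilon<1$. Set $\Phi_j=0$ for $j\le\epsilon N$ and $\Phi_j=\phi(j/N)-\vartheta$ otherwise. We choose $\vartheta$ so that
$$\sum_{j>\epsilon N}\Phi_j/P_{j-1}=0.$$
Then $|\vartheta|\le\max|\phi|$, and $\vartheta\to0$ by (S2).

For $i\le\epsilon N$, the choice of $\vartheta$ gives $\mathbb E_\psi(A\Phi)_i=\frac12\pi_i\sum_j\Phi_j/P_{j-1}=0$. For $i>\epsilon N$,
$$\mathbb E_\psi(A\Phi)_i=\frac12\Big[\frac1{P_{i-1}}\sum_{j<i}\pi_j\Phi_j+N\pi_i\cdot\frac1N\sum_{j>i}\frac{\Phi_j}{P_{j-1}}\Big].$$
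By (S2), the two partial sums converge uniformly in $i$ to the corresponding integrals. Hence $\mathbb E_\psi A\Phi\to K\phi$ in $L^2(0,1)$.

Given $\psi$, the vector $W\Phi$ is a sum of at most $mN$ independent vectors, one for each link. Each has at most two nonzero entries, and these are bounded. Therefore
$$\mathbb E_\psi\|A\Phi-\mathbb E_\psi A\Phi\|^2\le C/m.\tag{S3}$$
This proves the lemma. ∎

By (S1) and Lemma 2, it suffices to find functions $\phi\in\mathcal D$ for which $\|\phi-u\|$ and $\|(z-K)\phi-1\|$ are arbitrarily small.

*The case $\gamma=3$.* Here $K(x,y)=\frac14(xy)^{-1/2}$, so $K\phi=0$ on $\mathcal D$. Since $x^{-1/2}\notin L^2(0,1)$, the space $\mathcal D$ is the kernel of an unbounded functional on a dense subspace. It is therefore dense, and we take $\phi$ close to the constant $f$.

*The case $\gamma\ne3$.* Put $\sigma=\chi(\chi-\beta)/2\ne0$. The definition of $p$ gives
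$$p(1-p)=\beta\chi+\sigma f,\qquad\text{equivalently}\qquad(p-\beta)(\chi-p)=\sigma f.$$
As $f\notin\mathbb R$, we have $p\notin\mathbb R$ and $\operatorname{Re}p<1/2$.

Define $\mathcal Lh=(x^2h')'+\beta\chi h$. Let $h$ be smooth, vanish near $0$, and satisfy $h'(1)+\chi h(1)=0$. Differentiating both sides verifies
$$\int_0^xy^{-\beta}\mathcal Lh\,dy=x^\chi(xh'+\beta h),\qquad\int_x^1y^{-\chi}\mathcal Lh\,dy=-x^\beta(xh'+\chi h).$$
Hence $\mathcal Lh\in\mathcal D$ and $K\mathcal Lh=-\sigma h$.

Now put
$$v=zu-1=\frac{\chi(p-\beta)x^{-p}-\sigma f}{p(1-p)}.$$
Since $\mathcal Lx^{-p}=-\sigma fx^{-p}$ and $\mathcal L1=\beta\chi$, we have $\mathcal Lv=-\sigma u$. Moreover,
$$v'(1)+\chi v(1)=\frac{\chi\,[(p-\beta)(\chi-p)-\sigma f]}{p(1-p)}=0.$$
Let $\theta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\epsilon<1/4$ take $h=\theta(x/\epsilon)v$ and $\phi=-\mathcal Lh/\sigma$. Then $\phi\in\mathcal D$, $K\phi=h$, and
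$$|\phi-\theta(x/\epsilon)u|\le C\,(|v|+|xv'|)\,\mathbf 1_{[\epsilon,2\epsilon]}.$$
The functions $u$, $v$ and $xv'$ belong to $L^2(0,1)$, because $\operatorname{Re}p<1/2$. As $\epsilon\to0$, we obtain $\phi\to u$ and $(z-K)\phi\to zu-v=1$. ∎

### S3. Proofs of Corollary 1, Theorem 2 and Proposition 1

*Corollary 1.* Since $p\ne\beta$, the behavior of (2) as $x\to0$ is decided by the sign of $\operatorname{Re}p$. We have $\operatorname{Re}p>0$ exactly when $\operatorname{Re}\Delta<b$, where $b=\gamma-1$. Now
$$\operatorname{Re}\Delta^2+\frac{(\operatorname{Im}\Delta^2)^2}{4b^2}-b^2=\big((\operatorname{Re}\Delta)^2-b^2\big)\Big(1+\frac{(\operatorname{Im}\Delta)^2}{b^2}\Big).$$
After substituting $\Delta^2$, the left side is negative exactly when (3) holds. ∎

*Theorem 2.* Integrating (2) gives $f\chi^2/(1-p)^2$, which is (4). Convergence of Stieltjes transforms implies vague convergence of $\mu_N$. For $\gamma=3$ the limit is $\delta_0$.

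For $\gamma\ne3$, the function (4) extends continuously from the upper half-plane to the real axis, including $z=0$. The limiting measure therefore has density $|\operatorname{Im}\bar S_\infty|/\pi$. At a real $z=\lambda\ne0$ we have $\Delta^2=(\alpha-1)^2(1-\lambda_*/\lambda)$. This is negative exactly between $0$ and $\lambda_*$. There,
$$|\operatorname{Im}\bar S_\infty|=\frac{8\alpha^2(\alpha+1)|\Delta|}{|\lambda|\,|\alpha+1+\Delta|^4},\qquad|\alpha+1+\Delta|^2=\frac{2\alpha(2\lambda+\alpha-1)}\lambda,$$
which gives (5). The mass is $\lim_{z\to\imath\infty}z\bar S_\infty=\min(1,\alpha^2)$. ∎

*Proposition 1.* Let $d_N$ be the step function formed from the cell averages of $d$. Then $\int d_N=1$ and $\mathbb EA\Phi=d_N\int d_N\Phi$. The bound (S3) holds for deterministic bounded $\Phi$, with the same proof.

If $\gamma>3$, then $d_N\to d$ in $L^2$ and $\|d\|^2=\lambda_0$. Use continuous approximations of $(z-d\otimes d)^{-1}1$ in (S1). The mean of that function is the stated limit.

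If $\gamma\le3$, then $d\notin L^2$. The continuous $\phi$ that vanish near $0$ and satisfy $\int d\,\phi=0$ are therefore dense. Discretize such a $\phi$ and subtract a constant tending to zero, so that $\int d_N\Phi=0$. Then $A\Phi\to0$. Taking $\phi$ close to $f$ finishes the proof. ∎

### S4. Proof of Theorem 3

Here $\chi<1/2<\beta$ and $R=m^{1/(2\chi)}$, so $m/R\to0$. We first treat $z=\imath\tau$ with $\tau>0$. The relevant hubs have index of order $n=N/R^2\to\infty$. Put
$$x_i=i/N,\qquad y_i=i/n,\qquad w(y)=\chi y^{-\beta},\qquad w_i=mn\pi_i.$$
Fix $\epsilon\in(0,1)$. Since $m(n/N)^\chi=1$ and $w\in L^2(\epsilon,\infty)$, Lemma 1 gives
$$mP_i=(1+o(1))y_i^\chi\ \text{ uniformly for }i\ge\epsilon n/2,\qquad\frac1n\sum_{i>\epsilon n}|w_i-w(y_i)|^2\to0.\tag{S4}$$
Write $W=W^-+W^+$, where $(W^-V)_i=\sum_{j<i}W_{ij}V_j$ and $(W^+V)_i=\sum_{j>i}W_{ij}V_j$.

**Step 1: the trial vector.** Call a real continuous function $\eta$ *admissible* if it has compact support in $(\epsilon,\infty)$ and $\int y^{-\chi}\eta\,dy=0$. Fix an admissible $\eta$ supported in $(\epsilon,L)$. We may assume $Ln<\epsilon N$.

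Define a vector $H$ by $H_i=\eta(y_i)-\vartheta$ for $\epsilon n<i\le Ln$ and $H_i=0$ otherwise. As in Lemma 2, we choose $\vartheta$ so that $\sum_iH_i/P_{i-1}=0$. Then $H$ is bounded, and $\vartheta\to0$ by (S4). Moreover,
$$M_N:=\frac1n\sum_iw_iH_i\to M:=\int w\eta,\qquad Q_N:=\frac1n\sum_iw_iH_i^2\to Q:=\int w\eta^2.$$

Let $U_j$ be the indicator that $j>\epsilon N$ and that $j$ sends no link to a node $i\le\epsilon n$. Put
$$F=\mathbb 1+W^-H,\qquad\Phi_j=U_jF_j/z,\qquad V=RH+\Phi.$$
Given $\psi$, the entry $\Phi_j$ depends only on the links sent by $j$. Direct substitution gives
$$\Big(z-\frac WR\Big)V-\mathbb 1=\Big(zRH-\frac{W^+\Phi}R\Big)-\frac{W^-\Phi}R-W^+H-(1-U)F.\tag{S5}$$

**Step 2: the excluded nodes.** For $j>Ln$, given $\psi$, the quantity $F_j-1$ is a sum of $m$ independent copies of a variable $Y$. This variable is the weight of a link times the value of $H$ at its end. We have $m\,\mathbb E_\psi Y=M_N/P_{j-1}$ and $m\,\mathbb E_\psi Y^2=\rho_2Q_N/P_{j-1}$. Since $P_{j-1}\le1$,
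$$\mathbb E_\psi F_j^2\le C_0\,(1+M_N^2+Q_N)\,P_{j-1}^{-2},\tag{S6}$$
where $C_0$ depends only on $\rho_2$.

If $j>\epsilon N$, a given link of $j$ ends at a node $i\le\epsilon n$ with probability $(1+o(1))(\epsilon/x_j)^\chi/m$. On that event it contributes nothing to $F_j$, and the other $m-1$ links still satisfy (S6). A union bound over the links shows that $\mathbb E_\psi(1-U_j)F_j^2$ is at most $(1+o(1))(\epsilon/x_j)^\chi$ times the right side of (S6).

For $j\le Ln$ we use $|F_j|\le Cm$. These nodes contribute $O(m^2/R^2)$ to the squared norm. Altogether,
$$\mathbb E_\psi\|(1-U)F\|^2\le C_0(1+M^2+Q)\,e(\epsilon)+o(1),\qquad e(\epsilon)=\int_0^1\min\{1,(\epsilon/x)^\chi\}\,x^{-2\chi}dx.\tag{S7}$$
Since $2\chi<1$, we have $e(\epsilon)\to0$ as $\epsilon\to0$.

**Step 3: the negligible terms.** Constants in this step may depend on $\epsilon$, $\eta$ and $\tau$. By (S6), $\max_j\mathbb E_\psi|\Phi_j|^2=O(1)$.

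The links sent by a node have total weight at most $Cm$. By Cauchy–Schwarz, $|(W^-\Phi)_i|^2\le Cm\sum_{j<i}W_{ij}|\Phi_j|^2$. For $j<i$, the factors $W_{ij}$ and $\Phi_j$ are independent given $\psi$. Hence $\mathbb E_\psi\|W^-\Phi/R\|^2=O(m^2/R^2)$.

Next let $Z$ be either $\Phi$ or $H$. Given $\psi$, the vector $W^+Z$ is a sum of independent vectors, one for each sending node $j$. The $j$-th has Euclidean norm at most $Cm|Z_j|$. Thus
$$\mathbb E_\psi\|W^+Z-\mathbb E_\psi W^+Z\|^2\le Cm^2\,\mathbb E_\psi\|Z\|^2.$$
Since $\|H\|^2=O(R^{-2})$, we may replace both $W^+\Phi/R$ and $W^+H$ by their conditional means, with squared error $O(m^2/R^2)$.

Finally,
$$\mathbb E_\psi(W^+H)_i=\frac{w_i}n\sum_{j>i}\frac{H_j}{P_{j-1}}.$$
This is zero for $i\le\epsilon n$ by the choice of $\vartheta$. For $i>\epsilon n$ it is $O(m)w_i$, uniformly in $i$, by (S4). Its squared norm is therefore $O(m^2/R^2)$.

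**Step 4: the equation at the hubs.** For $i\le\epsilon n$, both $H_i$ and $(W^+\Phi)_i$ vanish identically.

For $i>\epsilon n$ and $j>\max(i,\epsilon N)$, put $q_j=1-P_{\lfloor\epsilon n\rfloor}/P_{j-1}$. Singling out the link of $j$ that ends at $i$ gives
$$\mathbb E_\psi[W_{ij}U_jF_j]=\frac{w_i}{nP_{j-1}}\Big[q_j^{m-1}(1+\rho_2H_i)+\frac{m-1}m\,q_j^{m-2}\,\frac{M_N}{P_{j-1}}\Big].$$
By (S4), each of $q_j^m$, $q_j^{m-1}$ and $q_j^{m-2}$ equals $e^{-(\epsilon/x_j)^\chi}+o(1)$, uniformly in $j>\epsilon N$. Define
$$J_r=\int_\epsilon^1x^{-r\chi}e^{-(\epsilon/x)^\chi}dx,\qquad r=0,1,2.$$
Summing over $j$, we obtain uniformly for $\epsilon n<i\le\epsilon N$
$$R^{-2}\,\mathbb E_\psi(W^+\Phi)_i=\frac{w_i}z\big[J_1(1+\rho_2H_i)+J_2M+o(1)\big].$$
For $i>\epsilon N$ the left side is $O(1)w_i$, and $n^{-1}\sum_{i>\epsilon N}w_i^2\to0$ by (S4). Since $R^2/N=1/n$, it follows that
$$\Big\|zRH-\frac{\mathbb E_\psi W^+\Phi}R\Big\|^2\longrightarrow\mathcal R(\eta):=\frac1{\tau^2}\int_\epsilon^\infty\Big|\tau^2\eta+w\big[J_1(1+\rho_2\eta)+J_2M\big]\Big|^2dy.\tag{S8}$$

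We also need the mean of $V$. The mean of $RH$ is $O(1/R)$. The mean of $\Phi$ has conditional variance $O(1/N)$, and $z\,\mathbb E_\psi\Phi_j=q_j^m+q_j^{m-1}M_N/P_{j-1}$ for $j>\epsilon N$. Hence
$$\frac1N\mathbb 1^TV\longrightarrow f\,(J_0+J_1M).\tag{S9}$$

**Step 5: solving the equation.** Put
$$I=\int_\epsilon^\infty\frac{w^2\,dy}{\tau^2+\rho_2J_1w},\qquad\eta_\epsilon=-\frac{J_1}{1+J_2I}\cdot\frac w{\tau^2+\rho_2J_1w}.$$
For this function, $M=-J_1I/(1+J_2I)$ and $\mathcal R(\eta_\epsilon)=0$. Also $|\eta_\epsilon|\le C\min(1,w)$ with $C$ independent of $\epsilon$. Since $\int_0^\infty w\min(1,w)\,dy<\infty$, the corresponding $M$ and $Q$ are bounded uniformly in $\epsilon$.

Admissible functions are dense in the real space $L^2(\epsilon,\infty)$, because $y^{-\chi}$ does not belong to it. The functionals $M$, $Q$ and $\mathcal R$ are continuous on this space, because $w$ is bounded and square integrable there. We can therefore choose an admissible $\eta$ whose three values are as close as we wish to those of $\eta_\epsilon$.

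Taking first $\epsilon$ small and then such an $\eta$, Steps 2–4 bound the conditional mean square of (S5) by an arbitrarily small constant plus $o(1)$. Apply Markov's inequality, (S1) for the matrix $W/R$, and (S9). The left side of (6) then converges to
$$\lim_{\epsilon\to0}f\Big(J_0-\frac{J_1^2I}{1+J_2I}\Big).\tag{S10}$$

By dominated convergence,
$$J_0\to1,\qquad J_1\to1+\alpha,\qquad J_2\to\frac{1+\alpha}{1-\alpha},$$
so that $J_1^2/J_2\to1-\alpha^2$. The substitution $y=(\chi/w)^{1+\alpha}$ gives
$$I\to(1+\alpha)\chi^{1+\alpha}\int_0^\infty\frac{w^{-\alpha}\,dw}{\tau^2+\rho_2(1+\alpha)w}=\frac{\pi\,\alpha^{1+\alpha}\rho_2^{\alpha-1}}{(1+\alpha)\sin\pi\alpha}\,\tau^{-2\alpha}.$$
Thus $J_2I\to c\,\tau^{-2\alpha}=c(-f^2)^\alpha$, and (S10) equals the right side of (6).

Vitali's theorem, applied along almost surely convergent subsequences, extends (6) to the upper half-plane. Conjugation extends it to all nonreal $z$.

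As $z\to\imath\infty$, the limit is asymptotic to $1/z$. The spectral measures of $W/R$ at $\mathbb 1$ therefore converge weakly to a probability measure $\nu$. The mean of $\mathbf X(t)$ converges to $\int e^{-\imath t\lambda}\nu(d\lambda)$. By (6) at $z=\imath s$, the Laplace transform of this continuous function is
$$\frac{\alpha^2}s+(1-\alpha^2)\frac{s^{2\alpha-1}}{s^{2\alpha}+c}.$$
This is the Laplace transform of (7). ∎
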